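# Resilient Detection with 2n+2 and 2n+3 Sensors: Where Optimal Detectors Stop Being Simple

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary state is to be detected from m conditionally independent sensors, any n of which can be overwritten by a fully informed attacker. Mo, Hespanha and Sinopoli showed that voting is optimal when m = 2n+1. We determine how far an exact solution of this kind extends. For m = 2n+2 and arbitrary, possibly different, sensors, we prove that the sign of the median of monotonically transformed likelihood ratios is optimal. For n ≥ 1 and m ≥ 2n+3, we construct nearly identical sensors, on an alphabet that grows with m, for which every optimal detector reproduces a prescribed table of $\binom{m}{2n+1}$ bits. Consequently, no symmetric monotone fusion of scalar scores is always optimal against an attacker who can report arbitrary scores. For every fixed m−2n ≥ 3, computing an optimal decision is #P-hard. The lower bounds concern exact optimality.**

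## I. Introduction

A system that must tolerate n compromised sensors needs at least 2n+1 of them, and when sensors are expensive it will have few more than that. Asymptotic results say little about such a system. Its natural parameter is the *margin* $k=m-2n$.

Mo, Hespanha and Sinopoli [1] studied minimax detection against an attacker who knows the state and all the measurements. For $k\le0$ they showed that the measurements are useless. For $k\ge1$ they reduced the design to the choice of one subset of $\mathbb R^k$ for each group of k sensors. They found these subsets for $k=1$, where each sensor thresholds its likelihood ratio and the majority decides. For larger margins they left the construction open [1, Remark 2] and proposed a truncated sum of log-likelihood ratios as a heuristic.

In both of their detectors, each sensor computes one number and a symmetric rule combines the numbers. We ask for which margins such an architecture can be exactly optimal, and show that the limit is $k=2$.

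For $k=2$, the $\binom m2$ planar sets in the reduction of [1] can always be generated by m monotone functions of one variable. The optimal detector is then a median. No symmetry or regularity of the sensors is needed.

For $k\ge3$ and $n\ge1$, an optimal detector can be forced to contain an arbitrary table. Suppose that n sensors vote for +1, n+1 vote for −1, and the rest abstain. We can prescribe the decision separately for every set of abstainers, and find sensors for which every optimal detector obeys. The same construction shows that optimal decisions are #P-hard to compute.

### Related Work

Huber [2] solved the minimax problem in which the distribution of each measurement is contaminated, using clipped likelihood ratios. Our attacker instead has a hard budget and selects sensors after seeing the data. The optimal error against such an attacker is the value of an optimal transport problem [3], [4], which for m sensors has exponential size. Yu [5] determined the asymptotics of that transport problem for i.i.d. measurements.

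Ren, Yan and Mo [6] obtained optimal error exponents as the number of samples per sensor grows. Delgosha, Hassani and Pedarsani [7], [8] proved asymptotic optimality results for truncated sums of local scores, including for non-identical Gaussian sensors. Vallinayagam, Pensia and Jog [9] studied sample complexity under oblivious and adaptive contamination. For general non-identical sensors, we know of no earlier exact structural result beyond those of [1].

Decentralized detection is NP-hard with dependent observations [10]. Computing the total variation distance between product distributions, and hence the Bayes error without attack, is #P-hard [11], although the Bayes decision is easy. In our hardness result the sensors are independent and the decision itself is hard.

The case $k=2$ leads to maximizing red cliques plus blue cliques in a two-colored graph. Huang et al. [12] reduced the unweighted problem on a complete graph to threshold graphs by shifting, and our recoloring steps follow that idea. Here the graph is multipartite and the two colors have different vertex weights. Shifting need not improve the objective, and a further obstruction, an alternating hexagon, must be excluded. The link between alternating cycles and threshold representations is classical [13].

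Section II states the model. Section III treats $m=2n+2$ and Section IV treats $m\ge2n+3$. Section V concludes, and a limiting argument is deferred to the Appendix.

## II. Problem Formulation

We use the model of [1]. The state $\theta=\pm1$ has priors $p^\pm>0$. Given θ, the real measurements $y_1,\dots,y_m$ are independent. The law of $y_i$ is $\mu_i$ if $\theta=1$ and $\nu_i$ if $\theta=-1$. These two laws are mutually absolutely continuous, and $\Lambda_i=\log(d\mu_i/d\nu_i)$. The product measures are μ and ν.

The *distance* between two vectors is the number of coordinates in which they differ. For a detector $f:\mathbb R^m\to\{-1,1\}$, let $Y^\pm(f)$ be the set of y such that $f=\pm1$ at every vector within distance n of y. The worst-case error is
$$P_e(f)=1-p^+\mu(Y^+(f))-p^-\nu(Y^-(f)),\qquad P_e^*=\inf_fP_e(f),$$
with inner measures where necessary. Throughout, $k=m-2n\ge1$.

Suppose now that sensor i has a finite support $V_i$. We call its elements *letters* and regard the $V_i$ as disjoint. A *k-set* consists of k letters from k different sensors. A *coloring* χ makes every k-set red or blue. Let $X^+(\chi)$ be the set of vectors in $\prod_iV_i$ whose k-sets are all red, and $X^-(\chi)$ the set of those whose k-sets are all blue. Put
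$$E(\chi)=1-p^+\mu(X^+(\chi))-p^-\nu(X^-(\chi)).$$
The next lemma restates [1, Lemma 3 and Theorems 2, 3].

*Lemma 1:*

(a) A vector in $Y^+(f)$ and a vector in $Y^-(f)$ agree in fewer than k coordinates.

(b) For finite alphabets, $P_e^*=\min_\chi E(\chi)$. For every optimal f, some minimizer χ satisfies $X^\pm(\chi)=Y^\pm(f)\cap\prod_iV_i$.

*Proof:* Two vectors that agree in k coordinates are within distance n of a common vector. This gives (a).

Given f, color red exactly those k-sets that occur in a vector of $Y^+(f)\cap\prod_iV_i$. By (a), $Y^\pm(f)\cap\prod_iV_i\subseteq X^\pm(\chi)$, so $E(\chi)\le P_e(f)$. Conversely, for any χ the sets $X^+(\chi)$ and $X^-(\chi)$ are at distance more than 2n. The detector that outputs +1 exactly within distance n of $X^+(\chi)$ therefore has error at most $E(\chi)$. If f is optimal, the inclusions are equalities, because every vector in $\prod_iV_i$ has positive probability. ■

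*Definition 1:* A *score rule* is a detector $g(s_1(y_1),\dots,s_m(y_m))$, where the $s_i$ are real functions and $g:\mathbb R^m\to\{-1,1\}$ is symmetric and nondecreasing in each argument. It is *optimal as a score rule* if its error is $P_e^*$ even when the attacker may replace n scores by arbitrary real numbers.

Voting, truncated sums of arbitrary local scores, and sums of scores clipped to a common interval are all score rules.

## III. Optimal Detector for m = 2n+2

The median of 2n+2 numbers is the average of the two middle ones.

*Theorem 1:* Let $m=2n+2$. For all sensors and priors as in Section II, there are bounded nondecreasing functions $\sigma_1,\dots,\sigma_m$ such that
$$f_*(y)=\begin{cases}+1&\operatorname{median}_i\,\sigma_i(\Lambda_i(y_i))>0\\-1&\text{otherwise}\end{cases}\tag{1}$$
satisfies $P_e(f_*)=P_e^*$. It is also optimal as a score rule.

With equal priors and $\sigma_i(x)=x$, (1) is the truncated sum of [1]. That heuristic thus has the right form at margin two, but it can have the wrong scores.

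*Example:* Take $n\ge1$, equal priors, and identical sensors with three letters, with probabilities
$$\mu_i=(\epsilon^2,\ \epsilon,\ 1-\epsilon-\epsilon^2),\qquad \nu_i=(1-2\epsilon^3-\epsilon^5,\ 2\epsilon^3,\ \epsilon^5),$$
where $\epsilon\to0$. The log-likelihood ratios of the first two letters have a negative sum. When $\theta=1$, the truncated sum can therefore be defeated whenever each of these two letters occurs exactly once. Its error is at least $(\binom m2-o(1))\epsilon^3$. The median of the scores $(-1,2,2)$ has error at most $(m+o(1))\epsilon^3$, which is smaller by a factor of about $(m-1)/2$.

*Remark 1:* For finite alphabets, only the signs of pairwise sums of scores matter, so the scores can be replaced by their signed ranks. The value $E(\chi)$ of the resulting coloring is computable in polynomial time: obtain $\mu(X^+)$ by summing over the two lowest-scoring letters of the vector, and $\nu(X^-)$ by summing over the two highest. An optimal detector can thus be found in polynomial time with an NP oracle. We do not know whether the oracle is needed.

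### A. Proof of Theorem 1

For $k=2$, a coloring is an edge coloring of the complete multipartite graph on $V=\bigcup_iV_i$. We first study an objective to which every edge contributes.

Give each letter u weights $a_u,b_u>0$ such that the ratios $a_u/b_u$ are distinct within each part. Order each part by this ratio. We write $(>u)$ for the set of letters above u in its part, and similarly $(\ge u)$, $(<u)$ and $(\le u)$. Let $N(u)$ and $\bar N(u)$ be the red and blue neighborhoods of u.

A *red clique* is a set of letters from different parts, all of whose pairs are red. The empty set and singletons are included. Blue cliques are defined likewise. For $U\subseteq V$, let
$$R(U)=\sum_{\text{red cliques }C\subseteq U}\ \prod_{u\in C}a_u,\qquad B(U)=\sum_{\text{blue cliques }C\subseteq U}\ \prod_{u\in C}b_u.$$
For instance, $R(>u)=1+\sum_{w>u}a_w$. Fix $q^+,q^->0$. In Lemmas 2–4, the coloring is any maximizer of
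$$F=q^+R(V)+q^-B(V).$$

*Lemma 2:* If $u<v$ lie in the same part, then $N(u)\subseteq N(v)$.

*Proof:* Suppose that $D=N(u)\setminus N(v)$ is nonempty. Let $w_R>0$ be the total weight of the red cliques in $N(u)$ that meet D. Let $w_B>0$ be that of the blue cliques in $\bar N(v)$ that meet D.

Recoloring the edges from u to D blue loses $q^+a_uw_R$. It gains at least $q^-b_uw_B$, because the new blue neighborhood of u contains $\bar N(v)$. Recoloring instead the edges from v to D red loses $q^-b_vw_B$ and gains at least $q^+a_vw_R$. Maximality gives
$$\frac{a_u}{b_u}\ge\frac{q^-w_B}{q^+w_R}\ge\frac{a_v}{b_v},$$
which contradicts $u<v$. ■

Letters of different sensors have no prescribed order, but they too are comparable.

*Lemma 3:* Let $u\in V_i$ and $v\in V_j$ with $i\ne j$, and put $W=V\setminus(V_i\cup V_j)$. One of the sets $N(u)\cap W$ and $N(v)\cap W$ contains the other.

*Proof:* By exchanging the roles of the colors, we may assume that uv is red. Put
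$$\beta_u=B(\bar N(u)\cap V_j),\qquad\beta_v=B(\bar N(v)\cap V_i).$$
Suppose that $D=(N(u)\cap W)\setminus N(v)$ is nonempty. Let $w_R$ be the weight of the red cliques in $N(u)\cap W$ that meet D, and $w_B$ that of the blue cliques in $\bar N(v)\cap W$ that meet D.

First recolor the edges from u to D blue. A destroyed red clique consists of u, a clique counted in $w_R$, and at most one letter of $V_j$. That letter is red to a member of D, so it lies above v by Lemma 2. On the other hand, a new blue clique is formed by u, any clique counted in $w_B$, and at most one letter of $\bar N(u)\cap V_j$. Indeed, such a letter lies below v because uv is red, so it is blue to all of $\bar N(v)$. Therefore
$$q^+a_uw_R\,R(>v)\ge q^-b_uw_B\,\beta_u.$$

Next, starting from the original coloring, recolor the edges from v to D red. The destroyed blue cliques weigh at most $b_vw_B\beta_v$. A new red clique is formed by v, any clique counted in $w_R$, and at most one letter of $(\ge u)$. Therefore
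$$q^+a_vw_R\,R(\ge u)\le q^-b_vw_B\,\beta_v.$$

Combining the two inequalities gives
$$\frac{a_uR(>v)}{b_u\beta_u}\ge\frac{a_vR(\ge u)}{b_v\beta_v}>\frac{a_vR(>u)}{b_v\beta_v}.$$
If $(N(v)\cap W)\setminus N(u)$ were also nonempty, exchanging u and v would give the opposite strict inequality. ■

An *alternating cycle* is a cyclic sequence of letters $x_0,\dots,x_{L-1}$, with repetitions allowed, in which consecutive letters lie in different parts and the edges are alternately red and blue. Indices are taken modulo L.

*Lemma 4:* There is no alternating cycle.

*Proof:* Take a shortest one, with $x_0x_1$ red. Clearly L is even and at least 4. If $L=4$, then $x_1\in N(x_0)\cap\bar N(x_2)$ and $x_3\in N(x_2)\cap\bar N(x_0)$, contrary to Lemma 2 or Lemma 3.

Let j be odd with $3\le j\le L-3$. If $x_t$ and $x_{t+j}$ were in different parts, the edge between them would close one of the two arcs into a shorter alternating cycle, whatever its color. So they lie in the same part. If $L\ge8$, using $j=3$ and $j=5$ puts $x_0,x_3,x_6,x_1$ in one part, which is impossible. Hence $L=6$, and the pairs $\{x_0,x_3\}$, $\{x_1,x_4\}$, $\{x_2,x_5\}$ lie in three different parts.

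The relabeling $t\mapsto3-t$ preserves the colors, so assume $x_0\ge x_3$. We apply Lemma 2 repeatedly.

- Since $x_3x_2$ is red, so is $x_0x_2$. As $x_0x_5$ is blue, $x_2>x_5$.
- Since $x_5x_4$ is red, so is $x_2x_4$. As $x_2x_1$ is blue, $x_4>x_1$.
- Since $x_1x_0$ is red, so is $x_4x_0$.
- Since $x_3x_4$, $x_1x_2$, $x_5x_0$ are blue, so are $x_3x_1$, $x_1x_5$, $x_5x_3$.

Thus the even-indexed letters form a red triangle and the odd-indexed letters form a blue triangle. This color pattern is invariant under $t\mapsto t+2$.

The letter $x_2$ is red to $x_0$ and blue to $x_1$. The letter $x_3$ is red to $x_2$ and blue to $x_1$. Lemma 3 and rotation now show that, for every edge of the hexagon with even end h and odd end l,
$$N(l)\subseteq N(h)\quad\text{outside the parts of }h\text{ and }l.\tag{2}$$

For such an edge e, put $R_e=R(N(h)\cap N(l))$ and $B_e=B(\bar N(h)\cap\bar N(l))$. Recoloring e alone does not increase F. Hence $q^+a_ha_lR_e\ge q^-b_hb_lB_e$ if e is red, and the reverse holds if e is blue. The three red edges cover each $x_t$ once, as do the three blue edges. On multiplying, the letter weights cancel and
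$$\prod_{e\text{ red}}\frac{R_e}{B_e}\ \ge\ \prod_{e\text{ blue}}\frac{R_e}{B_e}.\tag{3}$$

Let $W_0$ be the set of letters outside the three parts. By (2), $R_{x_0x_1}$ counts the red cliques in $N(x_1)$ that avoid the part of $x_0$. In the part of $x_2$, they can use only letters above $x_2$. Likewise, $R_{x_1x_2}$ counts the red cliques in $N(x_1)$ that avoid the part of $x_2$. Every letter of $(\ge x_0)$ is red to $x_1$ and, by (2), to all of $N(x_1)\cap W_0$. So
$$R_{x_0x_1}\le R(N(x_1)\cap W_0)\,R(>x_2),\qquad R_{x_1x_2}\ge R(N(x_1)\cap W_0)\,R(\ge x_0).$$
The same argument for blue cliques in $\bar N(x_2)$ gives
$$B_{x_1x_2}\le B(\bar N(x_2)\cap W_0)\,B(<x_3),\qquad B_{x_2x_3}\ge B(\bar N(x_2)\cap W_0)\,B(\le x_1).$$
Multiplying over the three rotations yields
$$\frac{\prod_{\rm red}R_e}{\prod_{\rm blue}R_e}\le\prod_{t\text{ even}}\frac{R(>x_t)}{R(\ge x_t)}<1,\qquad
\frac{\prod_{\rm blue}B_e}{\prod_{\rm red}B_e}\le\prod_{t\text{ odd}}\frac{B(<x_t)}{B(\le x_t)}<1.$$
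This contradicts (3). ■

We now return to the detection problem.

*Lemma 5:* Let $k=2$. Suppose that the alphabets are finite and that the letters of each sensor have distinct likelihood ratios. There is a function $s:V\to\mathbb Z+\frac14$, nondecreasing in the likelihood ratio on each part, such that coloring uv red exactly when $s(u)+s(v)>0$ minimizes E.

*Proof:* For $u\in V_i$, take $a_u=\mu_i(u)/\epsilon$ and $b_u=\nu_i(u)/\epsilon$, and let $q^\pm=p^\pm\epsilon^m$. For every coloring, $F\to1-E$ as $\epsilon\to0$. There are finitely many colorings, so one of them maximizes F along a sequence $\epsilon\to0$. It minimizes E and satisfies Lemmas 2 and 4.

Form a directed graph on $V\times\{+,-\}$. For each ordered pair $(u,v)$, draw $(u,-)\to(v,+)$ if uv is red, and $(u,+)\to(v,-)$ if uv is blue. A directed cycle would be an alternating cycle. Hence some integer labeling ρ strictly increases along all arcs.

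Put $s_0(u)=\rho(u,+)-\rho(u,-)$. Then $s_0(u)+s_0(v)$ is at least 2 on red edges and at most −2 on blue edges. Finally, let $s(u)=\frac14+\max_{w\le u}s_0(w)$. Red sums remain positive. Blue sums remain negative because, by Lemma 2, lowering the ends of a blue edge gives a blue edge. ■

The following extension to general sensors is proved in the Appendix.

*Lemma 6:* Let $k=2$. There are bounded nondecreasing functions $\sigma_i$ such that the sets
$$X^\pm=\{y:\ \pm[\sigma_i(\Lambda_i(y_i))+\sigma_j(\Lambda_j(y_j))]>0\ \text{ for all }i\ne j\}$$
satisfy $p^+\mu(X^+)+p^-\nu(X^-)\ge1-P_e^*$.

*Proof of Theorem 1:* Take the functions of Lemma 6. Let $y\in X^+$, and replace n of its scores arbitrarily. The $(n+1)$st and $(n+2)$nd smallest new scores are at least the smallest and second smallest old scores, respectively. Their sum is therefore positive. In the same way, the median stays negative for $y\in X^-$. The error is thus at most $P_e^*$. ■

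## IV. Lower Bounds for m ≥ 2n+3

In this section $n\ge1$ and $k\ge3$. We write
$$r=2n+1,\qquad M=\binom m{k-1}=\binom mr.$$

*Theorem 2:* There is an alphabet of $2M+2$ letters, three of which are denoted ⊖, ⊙, ⊕, with the following property. For every $\kappa>0$ and every family $\mathcal G$ of $(k-1)$-subsets of $\{1,\dots,m\}$, there are priors and sensors on this alphabet such that:

1. $\nu_1=\dots=\nu_m$, and $\mu_i(u)\le(1+\kappa)\mu_j(u)$ for all i, j and u.
2. If z has n entries ⊕, n+1 entries ⊖, and ⊙ on the remaining set S of coordinates, then every optimal detector satisfies
$$f(z)=+1\iff S\in\mathcal G.$$

*Corollary 1:* For every $n\ge1$ and $m\ge2n+3$, there are sensors and priors for which no detector is optimal as a score rule.

*Theorem 3:* Fix $k\ge3$. The following task is #P-hard under polynomial-time Turing reductions. Given n, rational priors, $2n+k$ sensors with finite alphabets and rational probabilities written in binary, and a vector z, output a value $f(z)$ taken by some optimal detector.

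*Remark 2:* By Theorem 2, describing an optimal detector on $\{\ominus,\odot,\oplus\}^m$ takes M bits in the worst case. This is exponential in m when $n/m$ tends to a constant in $(0,1/2)$. Conversely, $3^k\binom mk$ bits suffice: store an optimal coloring on these letters, and output +1 when some $m-n$ entries have only red k-sets. For fixed k, the tables of [1] on these inputs can thus be shortened by at most a factor of order m.

*Remark 3:* For large m, truncated sums fail even if the attacker can only alter measurements. Fix one vector z for each S. The 3m scores of the three letters have at most $(3m)!$ orderings, and there are at most $m^2$ ways to truncate. Given these choices, the M outputs are signs of linear forms in the scores and the threshold. They take at most $(M+1)^{3m+1}$ patterns. Since $M\ge\binom m2$, the total is less than $2^M$ for large m.

*Remark 4:* If optimal detectors for $k=3$ could be found and evaluated with an NP oracle, as in Remark 1, then Theorem 3 would give $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{NP}}$. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ [14], so it would collapse.

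### A. The Construction

The construction rests on the arithmetic–geometric mean inequality. Each set of k−1 abstaining sensors will have many equally good thresholds for the other r sensors, and a small perturbation will select one.

Let $T=2M$. The alphabet consists of the *levels* $1,\dots,T$ and the letters ⊙ and ⊕. One of the levels will serve as ⊖. Choose numbers $c_i(t)\in[0,1]$ with $c_i(0)=0$. For a $(k-1)$-set S of sensors, write $c^S(t)=\sum_{i\notin S}c_i(t)$. We require that
$$\max_tc^S(t)=r\quad\text{for every }S.\tag{4}$$

Fix $0<\delta\le1/(2r)$, and define
$$C_i(t)=t^r-\delta c_i(t),\qquad\alpha_i(t)=C_i(t)-C_i(t-1).$$
Since $r\ge3$, the numbers $\alpha_i(t)$ are positive and increase by at least 1 from each level to the next. Let $K=2r(T^r+2)^m$, and let ε be the reciprocal of an integer with $K\epsilon<\delta/2$. Take $\mu_i$ and $\nu_i$ proportional to the following weights, where $\zeta>0$ is chosen below.

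| | level t | ⊙ | ⊕ |
|---|---|---|---|
| $a_i$ (for $\mu_i$) | $\epsilon^k\alpha_i(t)$ | ε | 1 |
| $b_i$ (for $\nu_i$) | 1 | ε | ζ |

Let a and b be the product weights on the set Ω of all vectors. Choose the priors in the ratio $p^+:p^-=a(\Omega):r\epsilon^kb(\Omega)$. Then $E(\chi)$ is a positive constant times
$$J_\zeta(\chi)=a(\Omega\setminus X^+)+r\epsilon^k\,b(\Omega\setminus X^-).$$

We take all parameters rational, so the values of $J_0$ are multiples of $1/Z$ for some integer Z. For $\zeta\le1$ we have $0\le J_\zeta-J_0\le K\zeta$. Set $\zeta=1/(2KZ)$. Every minimizer of $J_\zeta$ then minimizes $J_0$.

Call a coloring *regular* if:

- every k-set that contains ⊕, or consists only of ⊙'s, is red;
- every k-set with no ⊕ and at least two levels is blue.

Each remaining k-set consists of ⊙ on a $(k-1)$-set S and one level at a sensor $i\notin S$. Let $L_i^S$ be the set of levels for which this k-set is blue. A regular coloring *has thresholds* $(t_S)$ if $L_i^S=\{1,\dots,t_S\}$ for all S and all $i\notin S$.

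*Lemma 7:* Let f be an optimal detector. There is a regular minimizer of $J_0$ with thresholds satisfying $c^S(t_S)>r-\frac12$, such that the following holds for every S and every level t.

- If $t>t_S$, each vector with ⊙ on S, one entry t, and ⊕ elsewhere lies in $Y^+(f)$.
- If $t\le t_S$, the vector with ⊙ on S and t elsewhere lies in $Y^-(f)$.

In particular, if z has ⊙ on S, n entries ⊕ and n+1 entries t, then $f(z)=+1$ exactly when $t>t_S$.

*Proof:* Take the coloring given by Lemma 1(b). It minimizes $J_0$. Recolor red every k-set that contains ⊕. This preserves the ⊕-free part of $X^-$ and can only enlarge $X^+$. By minimality, $X^+$ does not change.

For any regular coloring, a vector outside $X^+$ has at least k entries other than ⊕, including a level. A ⊕-free vector outside $X^-$ has at least k−1 entries ⊙. Every term of $J_0$ thus carries a factor $\epsilon^{2k-1}$. The coefficients of all terms sum to at most K, so
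$$J_0\le K\epsilon^{2k-1}<\epsilon^{2k-2}.$$

A blue k-set of ⊙'s, completed with ⊕'s, would contribute $\epsilon^k$ to $J_0$. A red ⊕-free k-set with at least two levels, completed with levels, would contribute at least $\epsilon^{2k-2}$. Our minimizer is therefore regular.

In a regular coloring, the terms of order exactly $\epsilon^{2k-1}$ are of two kinds. The first comes from vectors with ⊙ on S, one level in $L_i^S$ at a sensor i, and ⊕ elsewhere. The second comes from vectors with ⊙ on S and levels elsewhere, not all in their respective sets $L_i^S$. Hence
$$0\le J_0-\epsilon^{2k-1}\sum_S(rT^r-\Phi_S)\le K\epsilon^{2k},\tag{5}$$
where
$$\Phi_S=r\prod_{i\notin S}|L_i^S|-\sum_{i\notin S}\ \sum_{t\in L_i^S}\alpha_i(t).$$

Write $t_i=|L_i^S|$. The inner sum equals $C_i(t_i)$ if $L_i^S$ is an initial segment, and exceeds it by at least 1 otherwise. There are r indices $i\notin S$. By the arithmetic–geometric mean inequality, the integer $\sum_it_i^r-r\prod_it_i$ is at least 1 unless all the $t_i$ are equal.

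Consequently, $\Phi_S=\delta c^S(t)$ if all the $L_i^S$ equal $\{1,\dots,t\}$, and $\Phi_S\le-1+\delta r<0$ otherwise. By (4), the maximum of $\Phi_S$ is δr. The sets $L_i^S$ can be changed for one S at a time, so (5) and minimality give
$$\Phi_S\ge\delta r-K\epsilon>\delta\left(r-\tfrac12\right).$$
This proves the claim about thresholds.

The two listed vectors lie in $X^+$ and in the ⊕-free part of $X^-$, respectively. In each case z is within distance n of such a vector. ■

### B. Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Assign distinct levels $\tau(S)$ to the M sets S, with $\tau(S)\le M$ exactly when $S\in\mathcal G$. Set $c_i(\tau(S))=1$ for $i\notin S$, and let all other $c_i(t)$ be zero.

Then $c^S(\tau(S))=r$, while $c^S(t)\le r-1$ for every other t. Lemma 7 forces $t_S=\tau(S)$. Taking ⊖ to be level $M+1$ proves the second assertion.

Each $\alpha_i(t)$ is within δ of $t^r-(t-1)^r\ge1$. Hence $\mu_i(u)/\mu_j(u)\le((1+\delta)/(1-\delta))^2$, and the first assertion holds for small δ. ■

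*Proof of Corollary 1:* Let $U=\{6,\dots,k+2\}$, which is empty when $k=3$. Use the preceding construction with
$$\mathcal G=\{U\cup\{1,2\},\ U\cup\{3,4\}\}.$$
Suppose that f is optimal as a score rule. Every vector of Ω has positive probability, so the vectors in $Y^\pm(f)\cap\Omega$ must also withstand arbitrary replacement of n scores.

Let $S\in\mathcal G$ and $S'\notin\mathcal G$ both avoid sensor 5. By Lemma 7, $Y^+(f)$ contains the vector with ⊙ on S, ⊖ at sensor 5, and ⊕ at the other 2n sensors. Likewise, $Y^-(f)$ contains the vector with ⊙ on S′, ⊖ at sensor 5, and ⊖ at the other 2n sensors. By replacing n scores in each vector, the attacker can make these two groups of 2n scores equal as multisets.

Take $S=U\cup\{1,2\}$ and $S'=U\cup\{2,3\}$. The two attacked multisets differ only in that one contains $s_1(\odot)$ and the other $s_3(\odot)$. The rule g outputs +1 on the first and −1 on the second, so $s_1(\odot)>s_3(\odot)$. Taking $S=U\cup\{3,4\}$ and $S'=U\cup\{1,4\}$ gives the opposite inequality. ■

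### C. Proof of Theorem 3

It suffices to treat $k=3$. For larger k, append $k-3$ sensors with a constant reading. They can be ignored, and fixing their readings in an optimal detector gives an optimal detector for the original sensors.

We reduce from counting the cliques of a graph H. This is #P-complete, since it is the same as counting the solutions of a monotone 2-CNF formula [15]. After adding isolated vertices, assume that H has an odd number $r\ge3$ of vertices, labeled $3,\dots,m$ with $m=r+2$.

Let $S_0=\{1,2\}$. Assign distinct levels $\tau(S)$ to the other $M-1$ pairs of sensors. Choose $\tau(S)<M$ if S meets $S_0$ or is an edge of H, and $\tau(S)>M+1$ otherwise. Set $c_i(\tau(S))=1$ for $i\notin S$. For a rational parameter $\xi\in[0,1]$, set
$$c_i(M)=1-\xi,\qquad c_i(M+1)=1\qquad(i\ge3).$$
All other $c_i(t)$ are zero. Take $\delta=1/(2r)$ and $\epsilon=1/(5rK)$. The instance has size polynomial in m and the bit length of ξ.

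Lemma 7 forces $t_S=\tau(S)$ for $S\ne S_0$, and $t_{S_0}\in\{M,M+1\}$. We compare these two colorings exactly. Put $\Delta=(M+1)^r-M^r$, and let $Q_j$ be the number of j-cliques of H, with $Q_0=1$.

Lowering $t_{S_0}$ from $M+1$ to M removes Δ vectors from $X^-$, each of b-weight $\epsilon^2$. This adds $r\epsilon^5\Delta$ to $J_0$.

The same change adds to $X^+$ exactly the vectors with level $M+1$ at one sensor $i\ge3$, ⊙ on $S_0\cup C$, and ⊕ elsewhere, where C is a clique of H avoiding i. Indeed, a second level would create a blue triple, and every pair of ⊙'s must be red with level $M+1$. Since $\alpha_i(M+1)=\Delta-\delta\xi$, these vectors have total a-weight
$$\epsilon^5(\Delta-\delta\xi)\,w,\qquad\text{where }w=\sum_{j=0}^{r}(r-j)Q_j\epsilon^j.$$

Define $\xi^*=\Delta(1-r/w)/\delta$. From $r\le w\le r(1+2^r\epsilon)$ and $2^r\Delta\le K$, we get $0\le\xi^*\le\frac12$. The threshold M is strictly better when $\xi<\xi^*$, and $M+1$ is strictly better when $\xi>\xi^*$.

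Let z have ⊙ on $S_0$, n entries ⊕, and n+1 entries equal to level $M+1$. By Lemma 7, every optimal detector has $f(z)=+1$ for $\xi<\xi^*$ and $f(z)=-1$ for $\xi>\xi^*$.

Bisection with polynomially many queries now determines $w=r\Delta/(\Delta-\delta\xi^*)$ with error less than $\epsilon^r/2$. This determines w exactly, since it is a multiple of $\epsilon^r$. The integers $(r-j)Q_j$ are smaller than $1/\epsilon$, so they are the digits of w in base $1/\epsilon$. We obtain $Q_0,\dots,Q_{r-1}$, and $Q_r$ is 1 or 0 according to whether H is complete. ■

Table I collects the results.

| m | Optimal detector | Source |
|---|---|---|
| $m\le2n$ | Constant | [1] |
| $m=2n+1$ | Majority of local decisions | [1] |
| $m=2n+2$ | Median of local scores | Theorem 1 |
| $m\ge2n+3$ | Can contain an arbitrary table; #P-hard to compute | Theorems 2, 3 |

TABLE I. Exact minimax detection with independent sensors and $n\ge1$

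## V. Conclusion

For $n\ge1$, symmetric monotone fusion of local scores attains the minimax error for all independent sensors exactly when $m\le2n+2$, in the sense of Definition 1. With one more sensor, arbitrarily small differences between sensors can force an optimal detector to encode any graph, and its decisions are #P-hard to compute.

The error gaps in our examples are very small, so they do not exclude simple detectors that are nearly optimal. It remains open whether the scores of Theorem 1 can be computed in polynomial time.

## VI. Appendix

### A. Proof of Lemma 6

*Quantization.* Fix an integer $\ell\ge1$. For each sensor, partition the real line into finitely many intervals, each containing $\Lambda_i$ with positive probability. Call the corresponding events *cells*, and put
$$\mu_i'=\sum_u\mu_i(u)\,\nu_i(\cdot\mid u),$$
where u ranges over the cells. The density of $\mu_i'$ with respect to $\nu_i$ is the conditional expectation of $e^{\Lambda_i}$ given the cell. By martingale convergence, the partition can be chosen so that $\mu_i'$ is within $1/\ell$ of $\mu_i$ in total variation. The cells form a finite alphabet with strictly increasing likelihood ratios. Let $P_\ell^*$ be the optimal error of this finite problem.

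Let f be any detector for the original sensors, and let $A^\pm\subseteq Y^\pm(f)$ be Borel sets. Draw one representative of each cell u from $\nu_i(\cdot\mid u)$, independently. Let $\tilde A^\pm$ be the sets of cell vectors whose representatives form a vector of $A^\pm$. The expected values of $\mu(\tilde A^+)$ and $\nu(\tilde A^-)$ are $\mu'(A^+)$ and $\nu(A^-)$.

By Lemma 1(a), no pair of cells occurs in both $\tilde A^+$ and $\tilde A^-$. So for every draw, some coloring has $\tilde A^\pm\subseteq X^\pm$. Taking expectations gives
$$p^+\mu(A^+)+p^-\nu(A^-)\le1-P_\ell^*+m/\ell.$$
Taking suprema over $A^\pm$ and f, we obtain
$$P_\ell^*\le P_e^*+m/\ell.\tag{6}$$

*Normalization.* Lemma 5 gives optimal scores s for the cells. We rescale them so that ties cannot acquire positive probability in the limit. Regard s as a function on m disjoint copies of ℝ. Let λ be the measure of total mass m that equals, on copy i, the law of $\Lambda_i$ under $\nu_i$. Define
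$$G(x)=\lambda\{|s|\le x\},\qquad\sigma^{(\ell)}=\operatorname{sign}(s)\,G(|s|).$$
This function is bounded by m and nondecreasing on each copy. Every cell has positive mass, so G is strictly increasing on the values of $|s|$. Pairwise sums of $\sigma^{(\ell)}$ therefore have the same signs as those of s.

Fix $\eta>0$ and a point x. Consider the points x′ with $|s(x')|\ge|s(x)|$ and $|\sigma^{(\ell)}(x)+\sigma^{(\ell)}(x')|<\eta$.

- If $s(x)$ and $s(x')$ have the same sign, then $G(|s(x')|)<\eta$. Such points have mass at most η.
- If the signs differ, then $|s(x')|>|s(x)|$, because s takes values in $\mathbb Z+\frac14$. Also $G(|s(x')|)-G(|s(x)|)<\eta$. Such points again have mass at most η.

By symmetry in x and x′,
$$(\lambda\times\lambda)\{|\sigma^{(\ell)}(x)+\sigma^{(\ell)}(x')|<\eta\}\le4m\eta.\tag{7}$$

*Limit.* By Helly's selection theorem, a subsequence of $\sigma^{(\ell)}$ converges pointwise on each copy i to a bounded nondecreasing function $\sigma_i$. By Fatou's lemma, (7) holds for the limit. Hence the sums $\sigma_i(\Lambda_i)+\sigma_j(\Lambda_j)$ with $i\ne j$ are nonzero ν-almost surely, and therefore also μ-almost surely.

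Along the subsequence, the indicators of the sets $X^\pm$ defined by $\sigma^{(\ell)}$ thus converge almost surely to those defined by the $\sigma_i$. Dominated convergence and (6) give
$$p^+\mu(X^+)+p^-\nu(X^-)=\lim(1-P_\ell^*)\ge1-P_e^*.\qquad■$$
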